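\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\EE{{\mathbb E}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}
\def\og{\overline\gamma}
\def\ol{\overline\lambda}
\def\oD{\overline D}

\title{Optimal Content Placement under Random Matching Segregates Contents by Popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study content placement in a network of small servers, each storing $d$ contents and serving one request at a time. A request goes to a uniformly chosen idle server holding its content, and is lost if there is none. Traffic is Poisson, service is exponential, the load is below one, and popularities are bounded away from zero and infinity. When the catalog size and then $d$ grow large, we prove that the least loss rate per content over all placements is $d^{\kappa+o(1)}e^{-Jd}$, with $J$ and $\kappa$ explicit. It is attained by splitting the servers into unequally loaded pools, one per popularity level, and every placement with the optimal exponent is approximately segregated in this way. We also prove that the nearly uniform replication derived heuristically by Leconte, Lelarge and Massouli\'e is optimal, up to a factor $d^{o(1)}$, among uniformly random placements with of order $d$ replicas per content. Unless all popularities are equal, it is exponentially worse than segregation. Finally, if a cache update costs as much as a loss, no adaptive scheme improves on the exponent $J$.
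\end{abstract}

\section{Introduction}

A content delivery network (CDN) can relieve its data center by storing videos on inexpensive devices close to the users. Each device holds a few contents and has little upload bandwidth. A request that finds all the copies of its content on busy devices must go to the data center, and it counts as a loss. The operator wants to fill the caches so that losses are as rare as possible.

Leconte, Lelarge and Massouli\'e~\cite{LLM14} posed this problem for the simplest matching policy, which picks an idle server holding the content uniformly at random. They took the placement to be a uniform random graph with given degrees, so that only the number of replicas of each content remains to be chosen. A mean-field heuristic then indicates that all contents should have nearly the same number $\oD$ of replicas, with a logarithmic correction for popularity. The predicted loss rate at load $\rho$ is roughly $\rho^{\oD}$. This leaves open whether the prediction is correct, and whether other placements, static or adaptive, can do better.

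We answer both questions for loads below one and popularities bounded away from zero and infinity, when the catalog size and then the storage $d$ are large. There are three results.

First, the prediction is correct for uniformly random placements with of order $d$ replicas per content (Theorem~\ref{th:random}). This includes the power of $d$ in the loss rate, and the logarithmic correction attains it.

Second, we find the optimum over all placements, up to a factor $d^{o(1)}$ (Theorem~\ref{th:main}). Contents of similar popularity should share a pool of servers, and a content of popularity $\lambda_c$ should get about $d\delta_c$ replicas, where
\[
\delta_c\ln(\delta_c/\lambda_c)\quad\text{is the same for all contents.}
\]
This replication is neither uniform nor proportional. It also leaves the load unbalanced: pools of popular contents are heavily loaded, and pools of unpopular contents are lightly loaded. When popularities are unequal, the gain over uniformly random placement is exponential in $d$. The lower bound holds for every finite graph, and it shows that approximate segregation is necessary.

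Third, an adaptive scheme which pays for its cache updates can beat the best static placement by at most a factor of order $d$ (Theorem~\ref{th:adaptive}). Conversely, the static optimum can be reached up to a factor $d^{o(1)}$ without knowing the popularities, in a time polynomial in $d$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:loss} bounds the loss rates for a given placement, Section~\ref{sec:opt} optimizes the placement, and Section~\ref{sec:adaptive} treats adaptive schemes.

\section{Related Work}\label{sec:related}

The closest work is~\cite{LLM14}. The model, the loss formula for uniformly random placements and the replication that optimizes this formula all come from that paper, where they are supported by a decoupling approximation and by simulations. Earlier rigorous results for large catalogs~\cite{TM11,LLM12} use other matching rules, chiefly maximum matching, which moves requests during their service.

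Random matching has since been analyzed with a fixed number of request types and many servers, by Stolyar~\cite{Sto15} and by Mukhopadhyay, Hegde and Lelarge~\cite{MHL18}. The latter prove that certain placements reach the optimal limiting blocking probability, which is zero below full load. Such fluid limits do not rank the placements whose losses vanish. Moharir et al.~\cite{MGSS14} compare static and adaptive storage for large catalogs with unknown demand.

In process flexibility, Li, Niu, Wei and Xu~\cite{LNWX26} show that random regular graphs reach a target loss with asymptotically minimal degree. Their model has a single stage and an offline matching, and their lower bound counts the nodes isolated by independent deletions. Our losses are also isolation events. Here, however, the servers are dependent, and the probability that a server is unavailable is itself determined by the graph. Segregation exploits this last feature.

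We use several standard tools: monotone couplings of spin systems~\cite{Lig85}, Harris's correlation inequality~\cite{Har77}, and the local tree approximation of sparse random graphs~\cite{vdH24}. Lemma~\ref{lem:cov} follows the known principle that a contracting coupling bounds stationary variances; see~\cite{Oll09}.

\section{Model of the Edge Servers}\label{sec:model}

There are $n$ contents and $m$ servers. A \emph{placement} assigns to each content $c$ a set $S_c$ of $D_c$ servers, in such a way that no server holds more than $d$ contents. We write $c\in s$ when $s\in S_c$, and we let $\oD=md/n$. Requests for the contents form independent Poisson processes with rates $\lambda_c$. A request for $c$ occupies a uniformly chosen idle server of $S_c$ for an exponential time of mean $1$. It is lost if $S_c$ has no idle server.

Let $I_s$ and $B_s=1-I_s$ indicate that $s$ is idle or busy, and let $Z_c=\sum_{s\in S_c}I_s$. The set $X$ of busy servers is a Markov chain. A busy server is released at rate $1$, and an idle server $s$ is seized at rate
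\[
r_s=\sum_{c\in s}\lambda_c/Z_c .
\]
This chain is in general not reversible: Kolmogorov's criterion fails for two servers, with one content on both and another on only one. Let $\pi$ be its stationary law, and put $p_s=\EE B_s$, $q_s=1-p_s$ and $z_c=\EE Z_c$. The loss rate per content is
\[
\og=\frac1n\sum_c\lambda_c\,\pi(Z_c=0),
\]
and $\gamma^*$ denotes its minimum over all placements.

Let $\ol=\frac1n\sum_c\lambda_c$ and $\rho=n\ol/m$. Except in Corollary~\ref{cor:zipf}, we assume
\begin{equation}\label{H}
0<\lambda_-\le\lambda_c\le\lambda_+,\qquad 0<\rho_-\le\rho\le\rho_+<1 .
\end{equation}
In particular $n$ and $m$ are of the same order. The letter $K$ denotes a positive constant which may change from line to line. It depends only on the four bounds in~\eqref{H}, and on the constant $A$ in Theorem~\ref{th:random}. A constant $K_\eta$ may also depend on a parameter $\eta$. Throughout, $d$ is large enough in terms of the same quantities. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $n$, $m$, the popularities and the placement. We shall often use the functions
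\[
L(y)=\ln(1+1/y),\qquad h(y)=\frac1{1+L(y)} .
\]

\section{Bounds for the Loss Rate of a Content}\label{sec:loss}

\subsection{Monotonicity and Weak Correlations}

Give each server a Poisson clock of rate $1$ whose rings make it idle. Give each request a uniformly random order on the servers, and let it take the first idle server of $S_c$. Copies of the system driven by the same clocks and requests are said to be \emph{coupled}.

\begin{lemma}\label{lem:coupling}
Let $X$ and $X'$ be coupled copies.
\begin{enumerate}
\item[(i)] A request never increases $|X\triangle X'|$. It decreases this distance by one if it is lost in exactly one copy. Moreover $\EE|X_t\triangle X'_t|\le e^{-t}|X_0\triangle X'_0|$.
\item[(ii)] The inclusion $X\subseteq X'$ is preserved, even if $X'$ receives additional requests.
\item[(iii)] Increasing functions of $X$ are nonnegatively correlated under $\pi$.
\end{enumerate}
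\end{lemma}

\begin{proof}
Suppose that the two copies treat a request differently, and let $s$ be the earliest server, in the order of the request, that either of them takes. Then $s$ was busy in the other copy, so one disagreement disappears. At most one is created, and none if the other copy loses the request. Each disagreement is also erased at rate $1$ by the clock of its server. This proves (i).

If $X\subseteq X'$, the server taken in $X$ is either already busy in $X'$ or taken there too. This proves (ii).

By Harris's theorem~\cite{Har77}, a monotone chain on a finite partially ordered set which jumps only between comparable states preserves nonnegative correlation of increasing functions. Start from a point mass and let time tend to infinity to get (iii).
\end{proof}

\begin{lemma}\label{lem:cov}
For each server $s$, let $g_s$ be a function of $X$ that is $1$-Lipschitz for the distance $|X\triangle X'|$. Then $\sum_s|\Cov(I_s,g_s)|\le m$. In particular, $\sum_c\Var Z_c\le md$.
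\end{lemma}

\begin{proof}
Let $Q$ be the generator and $P_t$ the semigroup. Differentiating $\EE[P_tf\,P_tg]$ in $t$ gives
\[
\Cov(f,g)=\int_0^\infty\sum_{x\ne x'}\pi(x)Q(x,x')\big(P_tf(x')-P_tf(x)\big)\big(P_tg(x')-P_tg(x)\big)\,dt .
\]
Only states at distance one contribute. For these, Lemma~\ref{lem:coupling}(i) gives $|P_tg_s(x')-P_tg_s(x)|\le e^{-t}$ and $\sum_s|P_tI_s(x')-P_tI_s(x)|\le e^{-t}$. The stationary jump rate is $2\EE|X|\le2m$. The sum of the absolute covariances is thus at most $\int_0^\infty2me^{-2t}dt=m$. For the last claim, take $g_s=\frac1d\sum_{c\in s}Z_c$.
\end{proof}

\subsection{A Lower Bound for an Arbitrary Placement}

We ignore servers that store nothing. Let $Y\ge1$ be a constant, to be chosen later, on which $K$ may depend. Define
\[
a_c=\max\Big(z_c,\frac{d\lambda_c}Y\Big),\qquad y_c=\frac{d\lambda_c}{a_c},\qquad \theta_s=\frac1d\sum_{c\in s}y_c,\qquad H_c=\sum_{s\in S_c}L(\theta_s).
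\]
Both $y_c$ and $\theta_s$ lie in $(0,Y]$. We call $c$ \emph{starved} if $z_c<a_c$, in which case $y_c=Y$. If the servers were seized independently at the constant rates $\theta_s$, we would have $\pi(Z_c=0)=e^{-H_c}$. The next proposition shows that no placement does much better. It also captures the polynomial factor caused by the requests for $c$ itself.

\begin{proposition}\label{prop:lower}
For every small enough $\eta>0$ and every placement, there are numbers $\epsilon_s\ge0$ with $\sum_s\epsilon_s\le K_\eta m/d$ which have the following properties. Here $e_c=\sum_{s\in S_c}\epsilon_s$, so that $\sum_ce_c\le K_\eta n$.
\begin{enumerate}
\item[(i)] For all $s$ and $c$, we have $q_s\le\frac1{1+\theta_s}+\epsilon_s$ and $\ln\pi(Z_c=0)\ge-H_c-2e_c$.
\item[(ii)] Let $\vartheta\in[1/Y,Y]$. Say that $c$ is \emph{$\vartheta$-regular} if it is not starved, $e_c\le\ln d$, and at most $\ln^2d$ servers of $S_c$ have $|\theta_s-\vartheta|>2\eta$. For $d\ge K_\eta$, every such content satisfies
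\[
\ln\pi(Z_c=0)\ge-H_c-Ke_c+(\lambda_c/\vartheta-K\eta)\ln d .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: linearizing the rates.} For $Z\ge1$ we have $1/Z\ge2/a_c-Z/a_c^2\ge1/a_c-(Z-z_c)/a_c^2$. Hence, term by term, an idle server has
\[
r_s\ge\ell_s:=\sum_{c\in s}\lambda_c\Big(\frac1{a_c}-\frac{Z_c-z_c}{a_c^2}\Big).
\]
The function $\ell_s$ is increasing in $X$, and each of its terms is at most $2Y/d$.

Let $g_s=\theta_s^{-1}\sum_{c\in s}\lambda_cZ_c/a_c^2$ and $\epsilon_s^0=\Cov(I_s,g_s)$. The function $g_s$ is a convex combination of the $Z_c/a_c$. It is therefore nonnegative, decreasing and $(K/d)$-Lipschitz, and its mean is at most $1$. By Lemmas~\ref{lem:coupling} and~\ref{lem:cov}, we get $0\le\epsilon^0_s\le p_s$ and $\sum_s\epsilon_s^0\le Km/d$. Stationarity gives
\[
p_s=\EE[r_sI_s]\ge\EE[\ell_sI_s]=\theta_s(q_s-\epsilon_s^0).
\]
Using this inequality once as it stands and once with $\epsilon_s^0\le p_s$, we obtain
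\begin{equation}\label{ps}
p_s\ge\frac{\theta_s}{1+\theta_s}\max\Big(1-\epsilon_s^0,\frac12\Big)\ge e^{-L(\theta_s)-2\epsilon_s^0}.
\end{equation}
Lemma~\ref{lem:coupling}(iii) gives $\pi(Z_c=0)\ge\prod_{s\in S_c}p_s$. Thus (i) holds for any choice of $\epsilon_s\ge\epsilon_s^0$.

Next let $\epsilon_s^1=\EE[I_s(\ell_s-\theta_s-\eta)^+]$. The bound $(x-\eta)^+\le(x^+)^2/(4\eta)$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:cov} give
\[
\sum_s\epsilon_s^1\le\frac d{4\eta}\sum_c\frac{\lambda_c^2}{a_c^4}\EE\big[Z_c((z_c-Z_c)^+)^2\big]\le\frac d{4\eta}\sum_c\frac{\lambda_c^2}{a_c^3}\Var Z_c\le\frac{K_\eta m}d .
\]
We set $\epsilon_s=(1+Y)\epsilon_s^0+\epsilon_s^1+2Y/d$. The function $\psi_s=I_s(\theta_s+\eta-\ell_s+2Y/d)^+$ is decreasing in $X$. By~\eqref{ps}, its mean satisfies
\begin{equation}\label{beta}
\EE\psi_s\le\eta q_s+\theta_s\epsilon_s^0+\epsilon^1_s+2Y/d\le\beta_s:=\frac\eta{1+\theta_s}+\epsilon_s .
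\end{equation}

\emph{Step 2: a differential inequality.} Fix a $\vartheta$-regular content $c$. Let $V$ be the set of $s\in S_c$ with $|\theta_s-\vartheta|\le2\eta$ and $\epsilon_s\le\eta$. Then $b:=|S_c\setminus V|\le2\ln^2d$. Since $D_c\ge z_c\ge d\lambda_c/Y$ and $2YD_c/d\le e_c$, we have $d/K\le|V|\le d\ln d$.

Let $W=\sum_{s\in V}I_s$. For $w\in(0,1]^V$, put
\[
F=\prod_{s\in V}(B_s+w_sI_s),\qquad g(w)=\EE F,
\]
and let $F_s$ be the product with the factor of $s$ omitted. Then
\[
\EE[I_sF_s]=\partial_sg,\qquad\EE[B_sF_s]=g-w_s\partial_sg,\qquad\EE F_s=g+(1-w_s)\partial_sg .
\]
The stationarity equation for $F$ is
\begin{equation}\label{stat}
\sum_{s\in V}(1-w_s)\,\EE[(r_sI_s-B_s)F_s]=0 .
\end{equation}
Keep the term of $c$ in $r_s$ and linearize the others. This gives $r_sI_s\ge\lambda_cI_s/Z_c+(\theta_s+\eta)I_s-\psi_s$, with the convention $0/0=0$. Since $F_s$ is increasing, Lemma~\ref{lem:coupling}(iii) and~\eqref{beta} give $\EE[\psi_sF_s]\le\beta_s\EE F_s$. Put $u_s=\theta_s+\eta-\beta_s$ and $v_s=1+\beta_s$. As $Z_c\le W+b$, Equation~\eqref{stat} yields
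\begin{equation}\label{pde}
\sum_{s\in V}(1-w_s)(u_s+v_sw_s)\,\partial_s\ln g\le\sum_{s\in V}v_s(1-w_s)-M,
\end{equation}
where
\[
M=\lambda_c\Big(\frac1{\max_sw_s}-1\Big)\frac{\EE[FW/(W+b)]}{\EE F}\ge0 .
\]

Let $w_s(t)$ solve $\dot w_s=(1-w_s)(u_s+v_sw_s)$ with $w_s(0)=0$. It increases to $1$, and along this curve the left side of~\eqref{pde} equals $\frac d{dt}\ln g$. Integrating from $t$ to infinity gives
\begin{equation}\label{char}
g(w(t))\ge\prod_{s\in V}\big(\hat p_s+(1-\hat p_s)w_s(t)\big)\,\exp\int_t^\infty M,
\end{equation}
where
\[
\hat p_s=\frac{u_s}{u_s+v_s}=\frac{\theta_s}{1+\theta_s}-\frac{\epsilon_s}{1+\theta_s+\eta}\in[1/K,1-1/K].
\]
Let $\Pi=\prod_{s\in V}\hat p_s$. We have $\ln\hat p_s\ge-L(\theta_s)-K\epsilon_s$, and $\pi(Z_c=0)\ge\pi(W=0)\prod_{s\in S_c\setminus V}p_s$ by Lemma~\ref{lem:coupling}(iii). In view of~\eqref{ps}, it remains to prove that
\begin{equation}\label{goal}
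\pi(W=0)\ge\Pi\,d^{\lambda_c/\vartheta-K\eta}.
\end{equation}

\emph{Step 3: the polynomial factor.} We may suppose that $\pi(W=0)\le\Pi d^{\lambda_c/\vartheta}$. The variable $W$ goes from $j-1$ to $j$ at rate at most $|V|$, and from $j$ to $j-1$ at rate at least $\lambda_c/(1+b)$. The two stationary flows are equal, so $\pi(W=j)\le d^2\pi(W=j-1)$. Hence
\[
\pi(W\le\ln^3d)\le\Pi e^{3\ln^4d}.
\]
Now take $t\in[d^{-1}\ln^5d,\eta]$. Since $|u_s-\vartheta|\le3\eta$, we have $|w_s(t)-\vartheta t|\le K\eta t$. Thus~\eqref{char} gives $\EE F\ge\Pi e^{(\ln^5d)/K}$. As $F\le1$, the event $\{W\le\ln^3d\}$ contributes at most a fraction $\eta$ of $\EE F$. Outside this event, $W/(W+b)\ge1-\eta$. Therefore $M\ge(\lambda_c/\vartheta-K\eta)/t$ on this interval, and $\int_0^\infty M\ge(\lambda_c/\vartheta-K\eta)\ln d$. Letting $t\downarrow0$ in~\eqref{char} proves~\eqref{goal}.
\end{proof}

\subsection{Uniformly Random Placements}

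We now turn to the placements considered in~\cite{LLM14}.

\begin{theorem}\label{th:random}
Assume~\eqref{H} and let $\theta=\rho/(1-\rho)$. Let the integers $D_c\in[d/A,Ad]$ sum to $md$. Draw the placement uniformly among those with these numbers of replicas. For each large $d$, with probability tending to one as $n\to\infty$,
\begin{equation}\label{random}
d^{\,\ol/\theta-o(1)}\rho^{\oD}\ \le\ \og\ \le\ \frac Kn\sum_cd^{\lambda_c/\theta}\rho^{D_c}.
\end{equation}
In particular, the replication
\[
D_c=\oD+(\lambda_c-\ol)\frac{\ln\oD}{\theta\ln(1/\rho)}+O(1)
\]
gives $\og=d^{\,\ol/\theta+o(1)}\rho^{\oD}$, and it is optimal in this class up to a factor $d^{o(1)}$.
\end{theorem}

The upper bound rests on an estimate for one content whose servers have independent environments.

\begin{lemma}\label{lem:star}
Let $\xi_1,\dots,\xi_N$ be independent bounded stationary processes with $\xi_s\ge\alpha>0$ and $\EE\xi_s\le\mu$. Given these processes, let each of $N$ servers be released at rate $1$. Let an idle server $s$ be seized at rate $\xi_s+\lambda/Z$, where $Z$ is the number of idle servers. In the stationary regime, for $0<w\le1$,
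\[
\EE w^Z\le\Big(\frac{\mu+w}{1+\mu}\Big)^Nw^{-\lambda/\alpha}.
\]
\end{lemma}

\begin{proof}
Condition on the $\xi_s$. In the system with $\lambda=0$, let $f_s(t,x)$ be the expectation of $B_s+wI_s$ at time $0$, given that $s$ is in state $x$ at time $-t$. By the backward equations, the ratio $w_s(t)=f_s(t,\text{idle})/f_s(t,\text{busy})$ solves
\[
\dot w_s=(1-w_s)(\xi_s(-t)+w_s),\qquad w_s(0)=w .
\]
Thus $w_s\ge\underline w$, where $\underline w$ solves the same equation with $\alpha$ in place of $\xi_s$.

When $\lambda=0$, the product of the $f_s$ at the current time and state is a martingale. When $\lambda>0$, additional jumps occur at total rate at most $\lambda$. Such a jump at time $-t$ multiplies the product by at most $1/\underline w(t)$. By Gr\"onwall's inequality, these jumps multiply the expectation by at most
\[
\exp\Big(\lambda\int_0^\infty\Big(\frac1{\underline w}-1\Big)dt\Big)=\exp\Big(\lambda\int_w^1\frac{dv}{v(\alpha+v)}\Big)\le w^{-\lambda/\alpha}.
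\]
As $t\to\infty$, $f_s(t,x)$ tends to $1-(1-w)\int_0^\infty\exp\big(-v-\int_{-v}^0\xi_s\big)dv$. These limits are independent. By Jensen's inequality, each has mean at most $1-(1-w)/(1+\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
\emph{Reduction to a tree.} Consider the following random tree. Its root is a uniform content $c$, with $D_c$ child servers. Each server has $d-1$ child contents, drawn independently with probabilities $D_{c'}/(md)$. Each such content $c'$ has $D_{c'}-1$ child servers. Contents are marked with their popularities.

For fixed $d$, take a bounded function of the marked ball of a fixed radius around a content. Its average over the contents of the random placement differs from its expectation on the tree by a quantity that tends to zero in probability, uniformly in the degrees and marks. This is the standard local approximation of the configuration model~\cite{vdH24}. It passes to simple graphs because, with bounded degrees, simplicity has probability bounded away from zero~\cite{Jan14}.

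Cut the tree so that its lowest servers have height $0$ and the servers of the root have height $k^*$. Define an auxiliary system on this finite tree, in which $\tilde Z_c$ is the number of idle children of $c$. Servers are released at rate $1$, and an idle server $s$ with parent $c$ is seized at rate $\xi_s+\lambda_c/\tilde Z_c$. Here $\xi_s=d\lambda_+$ at height $0$, and at other heights
\[
\xi_s=\sum_{c'\text{ child of }s}\frac{\lambda_{c'}}{1+\tilde Z_{c'}} .
\]
Suppose that the tree is a neighborhood in a placement. If the true busy set, restricted to the tree, is contained in the auxiliary one, then a server idle in both is seized at least as fast in the auxiliary system. By the basic coupling~\cite{Lig85}, $Z_c$ at the root stochastically dominates $\tilde Z_c$.

In the auxiliary system, $\xi_s$ depends only on the subtree strictly below $s$, which evolves autonomously. Once the randomness of the tree is included, the processes $\xi_s$ of the children of a content are independent and identically distributed. They satisfy $\xi_s\ge(d-1)\lambda_-/(Ad)\ge1/K$. Lemma~\ref{lem:star} therefore applies at every content.

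\emph{The recursion.} Let $\mu_k$ be the mean of $\xi_s$ at height $k$, and let $c$ have its children at height $k$. Raise the rate $\lambda_c/\tilde Z_c$ to $\lambda_+$ and apply Lemma~\ref{lem:star} with $\lambda=0$. This gives
\[
\EE\frac1{1+\tilde Z_c}=\int_0^1\EE w^{\tilde Z_c}\,dw\le\frac{1+\mu_k+\lambda_+}{D_c}.
\]
Hence $\mu_{k+1}\le\rho(1+\mu_k+\lambda_+)$, and $\mu_k\le K$ for all large $k$.

For these $k$, Lemma~\ref{lem:star} gives $\EE w^{\tilde Z_c}\le\exp\big(-(1-w)(\frac{D_c}{1+\mu_k}-K)\big)$ on $[1/2,1]$. For smaller $w$ we use the bound at $w=1/2$. Integrating, and using $(1+Z)^{-2}\le2\int_0^1(1-w)w^Zdw$, we find
\begin{equation}\label{moments}
\EE2^{-\tilde Z_c}\le Ke^{-d/K},\qquad\EE\frac1{1+\tilde Z_c}\le\frac{1+\mu_k}{D_c}+\frac K{d^2},\qquad\EE\frac1{(1+\tilde Z_c)^2}\le\frac K{d^2}.
\end{equation}
Thus $\mu_{k+1}\le\rho(1+\mu_k)+K/d$. We fix $k^*$, depending on $d$, so large that $\mu_{k^*-1}$ and $\mu:=\mu_{k^*}$ are at most $\theta+K/d$.

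\emph{The upper bound.} At a server of the root, $\xi_s$ is a sum of $d-1$ independent nonnegative terms with second moments at most $K/d^2$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that $\xi_s\le\mu-1/\ln d$ has probability at most $e^{-d/(K\ln^2d)}$. Raise $\xi_s$ to
\[
\max\big(\xi_s+(\theta-\mu)^+,\ \theta-1/\ln d\big),
\]
whose mean is then at most $\theta+K/d$. Lemma~\ref{lem:star} with $w=1/d$ and $\alpha=\theta-1/\ln d$ bounds the probability of $\tilde Z_c=0$ by $K\rho^{D_c}d^{\lambda_c/\theta}$. This proves the upper bound in~\eqref{random}.

\emph{The lower bound.} Apply~\eqref{moments} at the root, and note that $n\ol(1+\theta)=m\theta$. With probability tending to one, the placement satisfies
\[
\sum_c\EE2^{-Z_c}\le Kne^{-d/K},\qquad\sum_c\lambda_cD_c\,\EE\frac1{1+Z_c}\le m(\theta+K/d).
\]
Fix such a placement. A starved content has $\EE2^{-Z_c}\ge2^{-d\lambda_+/Y}$. Choose $Y$ so large that at most $n/d$ contents are starved and $\theta\in[1/Y,Y]$. By Jensen's inequality, $1/a_c\le(1+K/d)\EE(1+Z_c)^{-1}$. Together with Proposition~\ref{prop:lower}(i), this gives
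\[
\sum_s\theta_s=\sum_c\frac{\lambda_cD_c}{a_c}\le m\Big(\theta+\frac Kd\Big),\qquad
\sum_s\frac{\theta_s}{1+\theta_s}\ge\sum_c\frac{\lambda_cz_c}{a_c}-Y\sum_s\epsilon_s\ge m\Big(\rho-\frac{K_\eta}d\Big).
\]
Now sum over $s$ the identity
\[
\frac{\theta_s}{1+\theta_s}=\rho+\frac{\theta_s-\theta}{(1+\theta)^2}-\frac{(\theta_s-\theta)^2}{(1+\theta)^2(1+\theta_s)} .
\]
It follows that $\sum_s(\theta_s-\theta)^2$ and $|\sum_s(\theta_s-\theta)|$ are both at most $K_\eta m/d$.

This has two consequences. By Markov's inequality, all but $K_\eta n/\ln d$ contents are $\theta$-regular. Also $\theta_s\ge1/K$, because $a_c\le Kd$, so Taylor's formula gives $\sum_cH_c=d\sum_sL(\theta_s)\le md\ln(1/\rho)+K_\eta n$. Jensen's inequality and Proposition~\ref{prop:lower} now yield
\[
\ln\frac{\og}{\lambda_-}\ge\frac1n\sum_c\ln\pi(Z_c=0)\ge\oD\ln\rho+(\ol/\theta-K\eta)\ln d-K_\eta .
\]
Since $\eta$ is arbitrarily small, \eqref{random} follows. The last assertion of the theorem is obtained by substitution.
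\end{proof}

\section{Optimizing over All Placements}\label{sec:opt}

\subsection{The Optimal Loss Rate}

Suppose that the contents of popularity $\lambda$ have their own pool, with $\delta$ servers per content. The load of the pool is $\lambda/\delta$, and each content has $d\delta$ replicas. By Theorem~\ref{th:random}, losses in the pool decay in $d$ with exponent $\delta\ln(\delta/\lambda)$. We equalize these exponents.

For $J>0$, let $\delta(\lambda,J)\in(\lambda,\lambda+J]$ solve $\delta\ln(\delta/\lambda)=J$. Equivalently, $\delta=J/\mathrm W(J/\lambda)$, where $\mathrm W$ is Lambert's function. Define $J$ and $\delta_c$ by
\begin{equation}\label{defJ}
\delta_c=\delta(\lambda_c,J),\qquad\sum_c\delta_c=m,
\end{equation}
and put
\[
\kappa_c=\delta_c-\lambda_c,\qquad\theta_c^*=\frac{\lambda_c}{\kappa_c},\qquad h_c=h(\theta_c^*)=\frac1{1+\ln(\delta_c/\lambda_c)},\qquad\kappa=\frac{\sum_ch_c\kappa_c}{\sum_ch_c}.
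\]
Under~\eqref{H}, all these quantities lie in $[1/K,K]$.

\begin{theorem}\label{th:main}
Assume~\eqref{H}.
\begin{enumerate}
\item[(a)] For all $n$, every placement has $\og\ge d^{\kappa-o(1)}e^{-Jd}$.
\item[(b)] For large $d$ and $n\ge n_0(d)$, some placement has $\og\le Kd^\kappa e^{-Jd}$. In this placement, contents that share a server have popularities within $1/d$ of each other, and
\[
D_c=d\delta_c+h_c(\kappa_c-\kappa)\ln d+O(1).
\]
\item[(c)] For every $\varepsilon>0$ there is $\zeta>0$ such that the following holds for all large $d$. Every placement with $\og\le e^{-(J-\zeta)d}$ satisfies $\sum_c|D_c-d\delta_c|\le\varepsilon nd$. Moreover, after at most $\varepsilon nd$ of its replicas are discarded, contents that share a server have popularities within $\varepsilon$ of each other.
\end{enumerate}
\end{theorem}

\subsection{The Segregated Placement}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
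Round each popularity up to $\lambda_c'=\lceil d\lambda_c\rceil/d$. This divides the catalog into at most $Kd$ classes. Let $\delta_c',\kappa_c',h_c'$ be computed from $\lambda_c'$ with the same $J$. They are within $K/d$ of $\delta_c,\kappa_c,h_c$. Set
\[
D_c=\lfloor d\delta_c'+h_c'(\kappa_c'-\kappa)\ln d\rfloor-K_0 .
\]
By~\eqref{defJ} and the definition of $\kappa$, a large enough constant integer $K_0$ gives $\sum_cD_c\le md-n$.

Add dummy contents to each class so that its size is a multiple of $d$ and is large enough for Theorem~\ref{th:random}. Give each class its own pool, with $D_c/d$ servers per content. The number of dummies is bounded in terms of $d$, so the $n/d$ spare servers accommodate them when $n\ge n_0(d)$.

With popularity $\lambda'_c$, the pool of $c$ has load $\rho_c=d\lambda_c'/D_c\in[1/K,1-1/K]$. The derivative of $x\ln(x/\lambda'_c)$ at $\delta'_c$ is $1/h'_c$. Hence
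\[
D_c\ln\frac1{\rho_c}=Jd+(\kappa_c'-\kappa)\ln d+O(1),\qquad\lambda_c'\frac{1-\rho_c}{\rho_c}=\kappa_c'+O\Big(\frac{\ln d}d\Big).
\]
Theorem~\ref{th:random} thus provides in each pool a placement with loss rate at most $Kd^\kappa e^{-Jd}$ per content. By Lemma~\ref{lem:coupling}(ii), removing the dummies and restoring the true popularities cannot increase the losses.
\end{proof}

\subsection{No Placement Does Better}

A general placement could store a content both on heavily loaded servers, to carry its traffic, and on lightly loaded ones, to keep it available. We must show that this does not help. To that end, we divide the capacity of each server among its contents, charging $c\in s$ the amount $R(y_c,\theta_s)$, where
\[
R(y,\theta)=h(\theta)\Big(L(\theta)+\frac y\theta\Big).
\]
A server holds at most $d$ contents and $\sum_{c\in s}y_c=d\theta_s$. Therefore
\begin{equation}\label{budget}
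\sum_{c\in s}R(y_c,\theta_s)\le d .
\end{equation}
The next lemma will show that a content with loss exponent $J$ is charged at least about $d\delta_c$ in total.

\begin{lemma}\label{lem:scalar}
For $y,\theta>0$, define
\[
\sigma(y,\theta)=R(y,\theta)-h(y)\Big(L(\theta)+\frac{1+y}{1+\theta}\Big),\qquad
\tau_c(y)=h(y)\Big(J+\lambda_c\frac{1+y}y\Big)-\delta_c .
\]
Then $\sigma\ge0$, with equality only if $y=\theta$. Likewise $\tau_c\ge0$, with equality only if $y=\theta_c^*$. Moreover $R(y,\theta)\ge yL(\theta)/2$.
\end{lemma}

\begin{proof}
Write $L=L(\theta)$, $p=e^{-L}$, $q=1-p$ and $t=y/\theta$. Then $\frac{1+y}{1+\theta}=q+pt$ and $L(y)=L+\ln(p+q/t)$. Hence $\sigma=h(\theta)h(y)(L+t)\Phi(t)$, where
\[
\Phi(t)=\ln\Big(p+\frac qt\Big)-(1+L)q\,\frac{1-t}{L+t}.
\]
We have $\Phi(1)=0$, and $\Phi'$ has the sign of
\[
N(t)=(1+L)^2t(pt+q)-(L+t)^2 .
\]
This polynomial has degree at most two. It satisfies $N(0)<0$, $N(1)=0$ and $N'(1)=(1+L)\big((1+L)(1+e^{-L})-2\big)>0$. So $N$ is negative on $(0,1)$, positive just after $1$, and changes sign at most once more. Thus $\Phi$ decreases on $(0,1)$, then increases, and then possibly decreases to its limit at infinity. This limit is $1-(1+L)e^{-L}>0$, so $\Phi(t)>0$ for $t\ne1$.

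For $\tau_c$, let $x=\delta_cy/(\lambda_c(1+y))$. Then
\[
J=\delta_cL(y)+\delta_c\ln x\ge\delta_cL(y)+\delta_c(1-1/x)=\frac{\delta_c}{h(y)}-\lambda_c\frac{1+y}y .
\]
Equality requires $x=1$, that is, $y=\theta_c^*$.

Finally, $\theta L\le1$ and $\theta L^2\le1$, so $h(\theta)/\theta\ge L/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Choose the constant $Y$ so that $YJ/2\ge\delta_c+1$ and $\theta_c^*\in[1/Y,Y]$ for all $c$. Fix a small $\eta$ and apply Proposition~\ref{prop:lower}. Let $\Delta_c=Jd-H_c$ and $R_c=\sum_{s\in S_c}R(y_c,\theta_s)$.

If $c$ is not starved, then $\sum_{s\in S_c}(1+\theta_s)^{-1}\ge z_c-e_c=d\lambda_c/y_c-e_c$. The definitions of $\sigma$ and $\tau_c$ give
\begin{equation}\label{charge}
R_c\ge d\delta_c+\Sigma_c-\omega_c\Delta_c-Ke_c,
\end{equation}
where $\omega_c=h(y_c)$ and $\Sigma_c=d\tau_c(y_c)+\sum_{s\in S_c}\sigma(y_c,\theta_s)\ge0$. If $c$ is starved, then $R_c\ge YH_c/2$, so~\eqref{charge} holds with $\omega_c=Y/2$ and $\Sigma_c=d$. By~\eqref{budget} and~\eqref{defJ}, $\sum_cR_c\le md=\sum_cd\delta_c$. Therefore
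\begin{equation}\label{master}
0\le\sum_c\Sigma_c\le\sum_c\omega_c\Delta_c+K_\eta n .
\end{equation}

Define $U$ by $\frac1n\sum_c\pi(Z_c=0)=e^{U-Jd}$, so that $|U-Jd-\ln\og|\le K$. Write $\pi(Z_c=0)=x_ce^{U-Jd}$, where $\sum_cx_c=n$. Since $\ln x_c\le x_c$, Proposition~\ref{prop:lower}(i) gives
\begin{equation}\label{deficit}
\Delta_c\le U+x_c+2e_c .
\end{equation}
Inserting this in~\eqref{master}, we obtain
\begin{equation}\label{slack}
\sum_c\Sigma_c\le KnU^++K_\eta n .
\end{equation}

As $y\to0$ we have $\tau_c(y)\to\infty$. As $\theta\to0$ we have $\sigma(y,\theta)\to\infty$, uniformly for $y\in[1/(2Y),Y]$. By Lemma~\ref{lem:scalar} and compactness, there is thus $\chi\in(0,1]$, depending only on $\eta$ and the bounds in~\eqref{H}, with two properties:
\begin{itemize}
\item if $\Sigma_c<\chi d$, then $c$ is not starved and $|y_c-\theta_c^*|\le\eta$;
\item in that case, at most $\Sigma_c/\chi$ servers of $S_c$ have $|\theta_s-y_c|>\eta$.
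\end{itemize}

We may suppose that $U\le\kappa\ln d$, since otherwise (a) holds. Let $\mathcal G$ be the set of contents with $\Sigma_c\le\chi\ln^2d$ and $e_c\le\ln d$. By~\eqref{slack} and Markov's inequality, at most $K_\eta n/\ln d$ contents lie outside $\mathcal G$. By~\eqref{deficit}, they contribute at most $K_\eta n$ to the right side of~\eqref{master}.

Each $c\in\mathcal G$ is $\theta_c^*$-regular, and $\lambda_c/\theta_c^*=\kappa_c$. For these contents, Proposition~\ref{prop:lower}(ii) improves~\eqref{deficit} to
\[
\Delta_c\le U+x_c+Ke_c-(\kappa_c-K\eta)\ln d .
\]
Thus~\eqref{master} becomes
\[
0\le\sum_{c\in\mathcal G}\omega_c\big(U-(\kappa_c-K\eta)\ln d\big)+K_\eta n .
\]
On $\mathcal G$ we have $|\omega_c-h_c|\le K\eta$. By the definition of $\kappa$, it follows that $U\ge(\kappa-K\eta)\ln d-K_\eta$. As $\eta$ is arbitrarily small, (a) is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
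We keep the same notation. Now $U\le\zeta d+K$. If $\zeta$ is small and $d$ is large in terms of $\eta$, then~\eqref{slack} gives $\sum_c\Sigma_c\le\eta\chi nd$, and also $\sum_ce_c\le\eta nd$.

At most $\eta n$ contents have $\Sigma_c\ge\chi d$, and for them we put $V_c=\emptyset$. For the others, let $V_c=\{s\in S_c:|\theta_s-y_c|\le\eta\}$. Proposition~\ref{prop:lower}(i) gives
\[
\frac{d\lambda_c}{y_c}=z_c\le\frac{|V_c|}{1+y_c-\eta}+\frac{\Sigma_c}\chi+e_c .
\]
Since $|y_c-\theta_c^*|\le\eta$ and $\delta_c=\lambda_c(1+\theta_c^*)/\theta_c^*$, we deduce that $\sum_c(d\delta_c-|V_c|)^+\le K\eta nd$. But $|V_c|\le D_c$ and $\sum_cD_c\le\sum_cd\delta_c$. Hence both $\sum_c|D_c-d\delta_c|$ and $\sum_c(D_c-|V_c|)$ are at most $K\eta nd$.

Discard the replicas outside the sets $V_c$. Two contents that still share a server have $|\theta_c^*-\theta_{c'}^*|\le4\eta$. The popularity $\lambda_c=J\theta_c^*/((1+\theta_c^*)L(\theta_c^*))$ is a smooth function of $\theta^*_c$, so $|\lambda_c-\lambda_{c'}|\le K\eta$. It suffices to take $\eta\le\varepsilon/K$.
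\end{proof}

\subsection{Size of the Gain and Zipf Popularities}

The best exponent in Theorem~\ref{th:random} is $J_0=\frac mn\ln(1/\rho)$. Summing the equations $J=\delta_c\ln(\delta_c/\lambda_c)$ gives
\[
J-J_0=\frac mn\sum_c\frac{\delta_c}m\ln\frac{\delta_c/m}{\lambda_c/(n\ol)} .
\]
The sum is a relative entropy. It vanishes only when $\delta_c/\lambda_c$ is constant, which by~\eqref{defJ} forces all popularities to be equal. For any fixed nondegenerate popularity distribution, segregation therefore gains a factor exponential in $d$.

The three-class example of~\cite{LLM14} has popularities $9$, $3$ and $1$ in proportions $0.2$, $0.4$ and $0.4$, with $m/n=3.8$. Solving~\eqref{defJ} gives $\delta_c\approx9.43$, $3.41$ and $1.38$, where uniform replication would give $3.8$ to each class. The loads of the pools are about $0.95$, $0.88$ and $0.73$. In this example the exponents are close: $J\approx0.438$ and $J_0\approx0.423$.

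In general the ratio $J/J_0$ is unbounded. Indeed, fix $\rho$ and $m/n$, and let a vanishing fraction of the contents carry almost all the load. If $J$ stayed bounded, $\frac1n\sum_c\kappa_c$ would tend to zero, whereas it equals $(1-\rho)m/n$.

The formula for the optimal exponent extends to unbounded popularities. The next statement covers Zipf laws with exponent below $1$, for which $\nu$ is a Pareto distribution.

\begin{corollary}\label{cor:zipf}
Suppose that $n/m\to\beta>0$, that the empirical law of the popularities converges weakly to a probability law $\nu$ on $(0,\infty)$, and that $\ol\to\int\lambda\,d\nu<1/\beta$. Let $J_\nu$ solve $\beta\int\delta(\lambda,J_\nu)\,d\nu=1$. Then the upper and lower limits of $-\frac1d\ln\gamma^*$ as $n\to\infty$ both tend to $J_\nu$ as $d\to\infty$.
\end{corollary}

\begin{proof}
Fix a large $M$ such that $\nu$ has no atom at $1/M$ or $M$. The \emph{core} consists of the contents with popularity in $[1/M,M]$. The core alone satisfies~\eqref{H}. Since $\delta(\lambda,J)\le\lambda+J$, its exponent tends to $J_\nu$ as $n$ and then $M$ tend to infinity. This remains true if we remove a fraction of the servers which vanishes as $M\to\infty$.

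Deleting the other contents can only reduce the total loss rate, by Lemma~\ref{lem:coupling}(ii). Theorem~\ref{th:main}(a) thus gives the lower bound on $\gamma^*$.

For the upper bound, split the other contents into groups of $d$, the last one possibly smaller. A group with total request rate $\Lambda$ receives $N=\lceil e^2\Lambda+J_\nu d\rceil$ servers, each of which stores the whole group. By Erlang's formula, its blocking probability is at most $\Lambda^N/N!\le e^{-N}\le e^{-J_\nu d}$. By convergence of the means, the fraction of servers used by these groups vanishes as $n$ and then $M$ grow. Apply Theorem~\ref{th:main}(b) to the core on the remaining servers.
\end{proof}

\section{Limits of Adaptive Replication Schemes}\label{sec:adaptive}

An adaptive scheme modifies the placement through \emph{updates}, each of which instantly rewrites one storage slot. Its decisions may depend on the whole past, on the popularities and on independent randomness. Requests are still matched uniformly at random. For such a scheme, let $\og$ and $\overline u$ be the upper limits, over long horizons, of the expected numbers of losses and of updates per content and per unit time. When new replicas are fetched from the data center, the traffic that it carries per content is measured by $\og+\overline u$.

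\begin{theorem}\label{th:adaptive}
Assume~\eqref{H} and let $d$ be large.
\begin{enumerate}
\item[(a)] Every adaptive scheme satisfies $\og+Kd\,\overline u\ge\gamma^*/4$. In particular, $\og+\overline u\ge d^{\kappa-1-o(1)}e^{-Jd}$.
\item[(b)] There is a scheme, knowing only $n$, $m$, $d$ and the bounds in~\eqref{H}, which makes at most $md$ updates, all at time $d^4$. With probability tending to one as $n\to\infty$, its final placement has loss rate at most $Kd^\kappa e^{-Jd}$ per content.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $T=(J+2)d$ and cut time into windows of length $2T$. In each window, run a coupled \emph{frozen} copy. It starts from the current state and placement, and it makes no update.

Compare the frozen copy with a coupled stationary copy that has the same placement. By Lemma~\ref{lem:coupling}(i), their expected distance in the middle of the window is at most $me^{-T}$. Their numbers of losses from then on differ by at most this distance. Theorem~\ref{th:main}(a) gives $\gamma^*\ge e^{-(J+1)d}$. The expected number of losses of the frozen copy is therefore at least
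\[
Tn\gamma^*-me^{-T}\ge Tn\gamma^*/2 .
\]

Now compare the frozen copy with the real system. Call a request \emph{affected} if the set $S_c$ of its content has been modified since the window began. An affected request causes at most one loss in the frozen copy, and it increases the distance by at most $2$. Lemma~\ref{lem:coupling}(i) applies to all other requests. The distance starts at zero, so the frozen losses exceed the real losses by at most three times the number of affected requests.

An update modifies at most two contents. In conditional expectation, each of them has at most $1+2\lambda_+T$ requests from that moment to the end of the window. Hence, in each window,
\[
\EE[\text{losses}]+6(1+2\lambda_+T)\,\EE[\text{updates}]\ge Tn\gamma^*/2 .
\]
Sum over the windows and divide by $n$ and by the elapsed time.

(b) Let $N_c$ be the number of requests for $c$ up to time $d^4$. Let $\hat\lambda_c$ be the point of $[\lambda_-,\lambda_+]$ nearest to $N_c/d^4+1/d$. The $N_c$ are independent Poisson variables. With probability tending to one, we thus have $\sum_c|\hat\lambda_c-\lambda_c|\le3n/d$, and at most $ne^{-d^2/K}$ contents have $\hat\lambda_c<\lambda_c$.

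On this event, $\hat\lambda$ satisfies~\eqref{H} with slightly wider bounds. Its values of $J$ and $\kappa$ are within $K/d$ of the true ones, because $\delta$ is smooth and $\partial\delta/\partial J\ge1/K$. The scheme installs the placement of Theorem~\ref{th:main}(b) for $\hat\lambda$.

By Lemma~\ref{lem:coupling}(ii), this placement has loss rate at most $Kd^\kappa e^{-Jd}$ under the popularities $\min(\lambda_c,\hat\lambda_c)$. Each additional request is either lost or creates at most one disagreement. By Lemma~\ref{lem:coupling}(i), these requests add at most $\frac1n\sum_c(\lambda_c-\hat\lambda_c)^+\le Ke^{-d^2/K}$ to the loss rate.
\end{proof}

\section{Conclusion}

Under random matching and assumption~\eqref{H}, the least loss rate for a large catalog is $d^{\kappa+o(1)}e^{-Jd}$. The mean-field prediction of~\cite{LLM14} is correct for uniformly random placements. With unequal popularities, however, the optimum also requires choosing which contents share a server, and it gives a different replication law. Adaptive schemes that pay for their updates cannot improve the exponent.

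We have not estimated how large the catalog must be as a function of $d$, and the results do not cover other matching policies. Nor have we proved convergence of the eviction rules of~\cite{LLM14}. Those rules equalize loss rates without grouping contents by popularity. Theorem~\ref{th:main}(c) suggests looking for a distributed rule that does both.

\end{document}
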